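# The Price of Asymptotic Optimality in Online Learning with Gaussian Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether one algorithm can attain both the minimax regret and the optimal problem-dependent regret when the minimax value is taken exactly, rather than up to a constant factor. For Gaussian bandits the answer is no. With any number of arms, an algorithm that matches the finite-time problem-dependent rate up to a constant must exceed the minimax value by a factor bounded away from one. An exactly minimax algorithm misses that rate by a power of the horizon $T$. For two arms we find the sharp trade-off: if the worst-case regret may exceed the minimax value by $T^{-\gamma}$, where $\gamma\ge1/2$, then the best possible regret at gap $\Delta$ is $(1+2\gamma+o(1))\log T/\Delta$. Thus the Lai–Robbins bound costs an additive $T^{-1/2+o(1)}$. This price suffices for every number of arms, and an additive $O(\log^2T)$ suffices for asymptotic optimality under arbitrary Gaussian side observations.

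## 1 Introduction

A learner in a stochastic environment is usually judged by two benchmarks. One is the minimax regret over a class of environments. The other is the logarithmic regret attainable in each fixed environment [1, 2]. Wu, György and Szepesvári [3] connected the two in a model with Gaussian side observations, by bounding from below the regret in a given environment of any algorithm whose worst-case regret is at most $B$. They singled out the case where $B$ is the minimax value, and left open whether one algorithm can meet both benchmarks.

Later work gives positive answers for bandits when a constant factor is allowed in the minimax bound [4, 5, 6], and for linear bandits with further logarithmic factors [7]. For side observations, the asymptotic problem has been studied for general variances [8], and its finite-time version for feedback graphs [9]. A separate literature studies the minimax value itself and the strategies attaining it [10, 11, 12, 13]. In the diffusion limit, priors concentrated on gaps of order $T^{-1/2}$ are known to hurt Thompson sampling at larger gaps [14]. We know of no result determining how well a minimax strategy can do in a fixed environment.

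In this paper we measure the additive amount by which an algorithm exceeds the minimax value. The corresponding question in estimation goes back to Hodges and Lehmann [15] and Bickel [16]. Here the minimax value is not known explicitly, and the differences of interest are much smaller than one. Our proofs therefore transform one algorithm into another and compare their regret functions directly.

Section 2 defines the problem. Section 3 shows that the two benchmarks conflict for bandits with any number of arms, and gives a sharp bound for two arms. Section 4 constructs asymptotically optimal algorithms whose worst-case regret is within an additive $o(1)$ of minimax for bandits, and within $O(\log^2T)$ for every observation structure. It also matches the two-armed lower bound. Section 5 lists open problems. All proofs are in the appendix.

## 2 Problem Formulation

There are $K\ge2$ actions with unknown mean payoffs $\theta\in\mathbb R^K$. Playing action $i$ yields independent observations $X_j\sim\mathcal N(\theta_j,\sigma_{ij}^2)$, $j\in[K]$. Here $\sigma_{ij}\in(0,\infty]$, an infinite variance means no observation, and every column of $\Sigma=(\sigma_{ij}^2)$ has a finite entry. In the *bandit case*, $\sigma_{ii}=1$ and all other entries are infinite.

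Let $d_i(\theta)=\max_j\theta_j-\theta_i$ and $d_{\max}(\theta)=\max_id_i(\theta)$. The class of environments is
$$\Theta=\{\theta\in\mathbb R^K:\ d_{\max}(\theta)\le D\}.$$
It consists of the cube $[0,D]^K$ used in [3], shifted by arbitrary common constants. Our lower bounds use this translation invariance.

An algorithm $\pi$ knows $T$, $D$ and $\Sigma$, and may randomize. If $N_i$ is its total number of plays of action $i$, its regret is $R_T(\pi,\theta)=\sum_id_i(\theta)\,\mathbb E_\theta N_i$. The *minimax value* and the *excess* of $\pi$ are
$$R_T^*=\inf_\pi\sup_{\theta\in\Theta}R_T(\pi,\theta),\qquad \eta_T(\pi)=\sup_{\theta\in\Theta}R_T(\pi,\theta)-R_T^*.$$

### 2.1 Notation

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$ and $D$, and $T$ is large in terms of $K$ and $D$. Asymptotic statements concern sequences of algorithms, one for each horizon. For two arms, $R_T(\pi,\Delta)$ denotes the supremum of $R_T(\pi,\theta)$ over $|\theta_1-\theta_2|=\Delta$.

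A procedure that would last more than $T$ rounds is cut off, which can only reduce its regret. For bandits, we view the rewards of each arm as an i.i.d. *tape* that is read in order. We use the bound $R_T^*\le C\sqrt T$ for bandits [17, Theorem 9.1].

## 3 Lower Bounds

This section concerns the bandit case. An algorithm with small regret in easy environments must sometimes settle on one arm after seeing little of the others. By a change of measure, it occasionally does so in nearly tied environments too. We show that this behavior can be repaired in a way that lowers the worst-case regret. The original algorithm therefore cannot have been minimax.

### 3.1 A General Finite Time Lower Bound

Define the problem-dependent rate
$$H_T(\theta)=\sum_{i:\,d_i(\theta)>0}\frac{\log(1+Td_i^2(\theta))}{d_i(\theta)}.$$
When $B\asymp\sqrt T$ and the gaps are large compared to $T^{-1/2}$, this is the order of the lower bound of [3]. Regret $O(H_T(\theta))$ is attained by Ada-UCB [5].

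**Theorem 1.** *Let $2\le\rho\le T^{1/80}$. If $R_T(\pi,\theta)\le\rho H_T(\theta)$ for all $\theta\in\Theta$, then*
$$\sup_{\theta\in\Theta}R_T(\pi,\theta)\ge\left(1+\rho^{-C\rho}\right)R_T^*.$$

**Corollary 2.** *Let $\rho_T$ be the supremum of $R_T(\pi,\theta)/H_T(\theta)$ over $\theta\in\Theta$ with $H_T(\theta)>0$.*

1. *If the worst-case regret of $\pi$ is $(1+o(1))R_T^*$, then $\rho_T\to\infty$.*
2. *If $\pi$ is exactly minimax, then $\rho_T\ge T^{1/80}$.*

### 3.2 A Sharp Lower Bound for Two Arms

For two arms we obtain the exact constant, and the bound applies to each gap separately.

**Theorem 3.** *Let $K=2$, and let $\ell=\ell_T\to\infty$ with $\ell\le T^{1/40}$. If $\eta_T(\pi)\le\sqrt Te^{-\ell}$, then for every fixed $\Delta\in(0,D]$,*
$$R_T(\pi,\Delta)\ge(2-o(1))\,\frac{\ell}{\Delta}.$$

In particular, an exactly minimax algorithm has polynomial regret at every fixed gap. At $B=R_T^*$, the relaxed bound of [3] is only of order $\log T$.

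**Remark 4.** These theorems cannot hold for every $\Sigma$. With two actions and full information of uniform variance, following the empirical leader has bounded regret in every environment. It is also exactly minimax, since by the Neyman–Pearson lemma it minimizes the average regret over each environment and its mirror image.

## 4 Algorithms

The algorithms below call nearly minimax algorithms as subroutines. These exist by the definition of $R_T^*$, and we make no claim about running time.

### 4.1 Bandit Feedback

Initial exploration costs an amount proportional to $d_{\max}(\theta)$. The next lemma shows that such a cost can be recovered almost for free.

**Lemma 5.** *For every $a\in(0,T^{1/4}]$ there is a bandit algorithm $\pi^a$ such that, for all $\theta\in\Theta$,*
$$R_T(\pi^a,\theta)\le R_T^*-a\,d_{\max}(\theta)+\frac{Ca\log T}{\sqrt T}.$$

The procedure $\mathrm{Screen}(n_0,z)$ lasts $n_0$ rounds. It plays each arm once, and then always plays an arm maximizing $\hat\theta_i+(z+1)/\sqrt{n_i}$, where $\hat\theta_i$ and $n_i$ are the current sample mean and count. It *keeps* the arms played at least $(n_0/K-1)/(2z+1)^2$ times.

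> **Algorithm 1.**
> 1. Run $\mathrm{Screen}(n_0,z)$ with $n_0=\lceil\log^3T\rceil$ and $z^2=2\log(2Kn_0T)$.
> 2. If all arms are kept, run $\pi^{n_0+1}$ on fresh samples.
> 3. Otherwise, run on fresh samples an algorithm with excess at most $1$ for the bandit formed by the kept arms.

**Theorem 6.** *Algorithm 1 has worst-case regret at most $R_T^*+C\log^4T/\sqrt T$. For every $\theta\in\Theta$, it attains the Lai–Robbins bound*
$$\limsup_{T\to\infty}\frac{R_T(\pi,\theta)}{\log T}\le\sum_{i:\,d_i(\theta)>0}\frac2{d_i(\theta)}.$$

For two arms the excess can be made much smaller.

**Theorem 7.** *Let $K=2$ and $\log T\le\ell\le T^{1/40}$. There is an algorithm with $\eta_T(\pi)\le\sqrt Te^{-\ell}$ and $R_T(\pi,\Delta)\le(2+o(1))\ell/\Delta$ for every fixed $\Delta\in(0,D]$.*

Theorems 3 and 7 match. Taking $\ell=(\gamma+1/2)\log T$ gives the following.

**Corollary 8.** *For $K=2$, $\gamma\ge1/2$ and $\Delta\in(0,D]$,*
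$$\inf\{R_T(\pi,\Delta):\ \eta_T(\pi)\le T^{-\gamma}\}=(1+2\gamma+o(1))\frac{\log T}{\Delta},$$
*and one algorithm attains this for all $\Delta$. Hence the Lai–Robbins constant $2/\Delta$ is attainable with excess $T^{-1/2}$, and at no gap with excess $T^{-\gamma}$ for $\gamma>1/2$.*

### 4.2 Arbitrary Side Observations

For $v\in(0,\infty)^K$, let $P_j(v)=\sum_iv_i/\sigma_{ij}^2$. If $\theta$ has a unique optimal action $i^*$, call $v$ *feasible* for $\theta$ when
$$\frac1{P_{i^*}(v)}+\frac1{P_j(v)}\le\frac{d_j^2(\theta)}2\qquad\text{for all }j\ne i^*.$$
Let $c^*(\theta)$ be the infimum of $\langle v,d(\theta)\rangle$ over feasible $v$. This is the constant in the asymptotic lower bound of Graves and Lai [2]. It reduces to the linear program of [3, 8] when $i^*$ observes itself.

To *test* a batch of observations, form its precision-weighted averages $\hat\theta_j$. If, for some $i$, every difference $\hat\theta_i-\hat\theta_j$ with $j\neq i$ exceeds $\sqrt{2\log T}$ times its standard deviation, play $i$ in all remaining rounds. The first three steps below follow the staged design of [18].

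> **Algorithm 2.** Let $L=\log T$.
> 1. Play each action $\lceil\sqrt L\rceil$ times and form the precision-weighted averages $\tilde\theta$.
> 2. Minimize $\langle v,d(\tilde\theta)\rangle$ over the $v\in[1/L,L]^K$ feasible for $\tilde\theta$. If such $v$ exist, play each action $i$ exactly $\lceil(1+L^{-1/16})v_iL\rceil$ times and test this batch.
> 3. Play each action $\lceil L^2\rceil$ times and test this batch.
> 4. Run an algorithm with excess at most $1$.

**Theorem 9.** *For every $\Sigma$, Algorithm 2 has worst-case regret at most $R_T^*+C\log^2T$. For every $\theta\in\Theta$ with a unique optimal action, it satisfies $\limsup_{T\to\infty}R_T(\pi,\theta)/\log T\le c^*(\theta)$.*

This theorem and its proof also hold for $\Theta=[0,D]^K$.

## 5 Conclusions and Open Problems

The answer to the question of [3] depends on which problem-dependent bound is meant. The asymptotic bound, with its exact constant, costs only a small additive term in the worst case under every observation structure. For bandits, the finite-time rate is incompatible with the sharp minimax constant. With two arms, the asymptotic bound also has a positive price, which we determined.

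We did not optimize the exponents $1/80$ and $1/40$. We conjecture that exactly minimax two-armed algorithms have regret of order $\sqrt T$ at every fixed gap. The sharp trade-off for $K\ge3$ is open, as is a description of the matrices $\Sigma$ for which the conflict occurs.

## Appendix A: Proofs for Section 3

### A.1 Auxiliary Lemmas

Write $R_T^*(k,D')$ for the minimax value with $k$ arms and gaps at most $D'$. Call an algorithm *symmetric* if it starts by relabeling the arms uniformly at random, and its actions are unchanged when a constant is added to all rewards. The first lemma is a Hunt–Stein argument.

**Lemma 10.** *For every $\pi$ and $\zeta>0$, there is a symmetric algorithm whose regret at each $\theta\in\Theta$ is at most $\zeta$ plus the supremum of $R_T(\pi,\cdot)$ over the permuted translates of $\theta$.*

*Proof.* Relabel at random and draw $U$ uniformly from $[-M,M]$. Run $\pi$ with $U-X_1$ added to every reward, where $X_1$ is the first reward. This algorithm is symmetric, so we may assume $\theta\in[0,D]^K$. Given everything except $U$, the shift is within total variation $|X_1|/(2M)$ of the uniform law on $[-M,M]$. Replacing it by an independent uniform shift therefore changes the regret by at most $TD(D+1)/(2M)$. Take $M$ large. ∎

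We next describe an explore-then-commit rule of the type studied in [19]. Take two arms whose means differ by $\delta\in(0,D]$. Let $S_k$ be the difference of the sums of their first $k$ rewards, better minus worse, divided by $\sqrt2$. For integers $m\ge16h\ge16$, put
$$b_k=\sqrt{8k\log(m/k)},\qquad \tau=\min\big(\{k\le h:|S_k|\ge b_k\}\cup\{h\}\big).$$
A *duel of length $m$* uses $h=\lfloor m/16\rfloor$. It plays the two arms in pairs, each pair in random order. After $\tau$ pairs it plays the arm with the larger sum. Let $q_t$ be the probability that its $t$-th move is the worse arm.

**Lemma 11.**

(a) *$\Pr(S_k\le-b_k\text{ for some }k\le h)\le C\min\{(h/m)^2,(m\delta^2)^{-2}\}$.*

(b) *If $64\log(e+m\delta^2)/\delta^2\le k\le h$, then $\Pr(S_k<b_k)\le e^{-k\delta^2/16}$. Consequently $\delta\,\mathbb E\tau\le C\log(e+m\delta^2)/\delta$.*

(c) *In a duel, $q_t\le1/2$ for all $t$. Moreover, for a constant $c_0\in(0,1]$,*
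$$\delta\sum_{t\le m}q_t\le\frac{C\log(e+m\delta^2)}\delta,\qquad \delta\sum_{t\le m}(1-2q_t)\ge\varphi_m(\delta):=c_0m\delta\min\{1,\delta\sqrt m\}.$$

*Proof.* The walk has unit variance and drift $\mu=\delta/\sqrt2$. By the Gaussian maximal inequality, a lower crossing with $2^r\le k<2^{r+1}$ has probability at most $(2^{r+1}/m)^2\exp(-2^r\mu^2/4)$. Summing over $2^r\le h$ gives (a). The sum is at most $1/48$ even when $\mu=0$.

In (b), the condition on $k$ implies $b_k\le k\mu/2$, which gives the tail bound. Summing it and using $\delta\le D$ bounds $\mathbb E\tau$.

For (c), part (a) and the tail of $S_h$ give $\Pr(S_\tau<0)\le C(m\delta^2)^{-2}$. The first inequality follows because $\sum_tq_t\le\mathbb E\tau+m\Pr(S_\tau<0)$. Writing $\mathbb E_0$ for the driftless law,
$$\Pr(\tau=k,S_\tau>0)-\Pr(\tau=k,S_\tau<0)=e^{-k\mu^2/2}\,\mathbb E_0\big[\mathbb 1\{\tau=k\}\sinh(\mu|S_k|)\big]\ge0.$$
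Since $1-2q_t$ is the sum of these terms over $2k<t$, we get $q_t\le1/2$ and $\sum_t(1-2q_t)\ge\frac m2\,\mathbb E\operatorname{sign}S_\tau$.

If $\delta\sqrt m$ exceeds a large constant, then $\mathbb E\operatorname{sign}S_\tau\ge1/2$. Otherwise it is at least $c\delta\sqrt m$, because the driftless walk has $\tau=h$ and $|S_h|\ge\sqrt h$ with probability at least $0.31-2/48>1/4$. ∎

**Lemma 12.** *There is a constant $g>0$ such that $R_T^*(k,D)\le R_T^*(K,D)-g\sqrt T$ for all $k<K$. In particular, $R_T^*\ge g\sqrt T$.*

*Proof.* It suffices to treat $k=K-1$. Let $\pi$ be a $K$-armed algorithm with excess at most $1$, so that its worst-case regret is at most $C_1\sqrt T$. Put $y=8C_1/\sqrt T$.

Suppose that $d_K(\theta)=y$ and that both $\theta$ and $\theta+2ye_K$ lie in $\Theta$. The event $N_K>T/2$ has probability at most $1/4$ in the first environment and at least $3/4$ in the second. Their divergence $2y^2\mathbb E_\theta N_K$ is thus at least $1/2$, so $\mathbb E_\theta N_K\ge1/(4y^2)$.

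Given $K-1$ arms with gaps at most $D-y$, choose an arm $j$ uniformly and run $\pi$. Serve each request for arm $K$ by playing $j$ and subtracting $y$ from the reward. The simulated environment lies in $\Theta$, and the real regret is the simulated regret minus $y\,\mathbb EN_K$. When $j$ is optimal, the previous paragraph applies. Hence
$$R_T^*(K-1,D-y)\le R_T^*(K,D)+1-\frac1{4Ky}.$$
Finally, multiplying rewards by $1-y/D$ and adding noise to restore unit variance shows that $R_T^*(K-1,D)\le R_T^*(K-1,D-y)/(1-y/D)$. This changes the bound by $O(1)$. ∎

**Lemma 13.** *If $\Lambda$ exceeds a large constant and $D'=\Lambda/\sqrt T<D$, then $R_T^*\le R_T^*(K,D')+C\sqrt T\Lambda^{-1/3}$.*

*Proof.* Use the boundary $b_k$ with $m=T$ and $h=\lfloor T/\Lambda\rfloor$. In each of $h$ sweeps, play all surviving arms. After sweep $k$, remove every arm whose sum trails that of another survivor by at least $\sqrt2b_k$. Then run a nearly minimax algorithm for gaps at most $D'$ on the survivors. Having fewer arms does not increase the minimax value, since arms can be duplicated.

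Beyond $R_T^*(K,D')$, the regret is bounded by three terms for each pair of arms. Let $\delta>0$ be the difference of their means.

First, the best surviving mean can drop only through a lower crossing, and then by at most the difference of the pair involved. By Lemma 11(a), this costs at most
$$CT\delta\min\{\Lambda^{-2},(T\delta^2)^{-2}\}\le C\sqrt T\Lambda^{-3/2}.$$
Second, relative to the best survivor, the sweeps cost at most
$$\delta\,\mathbb E\tau\le\min\{h\delta,\ C\log(e+T\delta^2)/\delta\}\le C\sqrt{T/\Lambda}\,\log\Lambda.$$
Third, if $\delta>D'$, the possibility that both arms survive costs at most $T\delta e^{-h\delta^2/16}\le C\sqrt T/\Lambda$, by Lemma 11(b). ∎

### A.2 Proof of Theorem 1

By increasing $\rho$ and adjusting $C$, we may assume that $\rho$ is a sufficiently large integer with $\rho\le2T^{1/80}$. Put $\omega=e^{-\rho^3}$. By Lemma 10 with $\zeta=\omega$, we may assume that $\pi$ is symmetric. The added $\omega$ is absorbed in the estimates below. Set
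$$J=\rho^2,\quad m=\lfloor T\rho^{-20}\rfloor,\quad n=\lfloor T\rho^{-74}\rfloor,\quad u=2Jm,\quad s=\sqrt T\rho^{-35},\quad\varepsilon=2\rho^{-15},$$
$$x_0=\frac{\rho^{-2}}{\sqrt T},\qquad x_1=\frac{\rho^2}{\sqrt T},\qquad D'=\min\Big\{D,\frac{2^J}{\sqrt T}\Big\},\qquad e_0=2^{-J}\sqrt T.$$
Write $\varphi=\varphi_m$, so that $\varphi(x_0)\asymp\sqrt T\rho^{-34}$. Both $\omega TD'$ and $\omega\sqrt T$ are $O(e_0)$. We construct an algorithm $\pi'$ and analyze it at an arbitrary $\theta$ with $d_{\max}(\theta)\le D'$.

For $k\ge T/2$, let $E_i(k)$ be the event that $\pi$ plays arm $i$ for the $k$-th time having played the other arms at most $n$ times in total. These events decrease in $k$ and are disjoint in $i$. Define
$$w_i(k)=\Pr(E_i(k)),\qquad k_r=T-n-(J-r)m\quad(0\le r\le J).$$
Then $k_r\ge T/2$ and $T-k_r\le u$.

**The modification.** For $0\le r<J$, the algorithm $\pi_r$ follows $\pi$ until some $E_i(k_r)$ occurs. Then, with probability $\varepsilon/(1+\varepsilon)$, it plays $i$ until the end. Otherwise, writing $k=k_r$, it proceeds as follows.

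- It replaces entries $k+1,\dots,k+m$ of tape $i$ by $\bar X+\xi+\xi_t$, $t\le m$. Here $\bar X$ is the mean of the first $k$ entries, and $\xi\sim\mathcal N(0,1/k)$ and $\xi_t\sim\mathcal N(0,1)$ are drawn independently. It continues to run $\pi$ on the modified tape.
- It chooses $j\ne i$ uniformly. When $\pi$ requests play number $k+t$ of arm $i$, where $t\le m$, and $E_i(k+t)$ holds in this run, it instead makes move $t$ of a duel of length $m$ between $i$ and $j$. The duel uses separate rewards, which $\pi$ never sees. All other requests are executed unchanged.

Tildes will refer to the run of $\pi$ on the modified tape.

**Step 1: the artificial rewards have little effect.** Let $Y\in[0,M]$ be a function of the requests of $\pi$ that vanishes outside $E_i(k)$. We claim that
$$\tilde{\mathbb E}Y\le(1+\varepsilon)\mathbb EY+\omega M,\qquad \mathbb EY\le(1+\varepsilon)\tilde{\mathbb E}Y+\omega M.\tag{1}$$
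Call the first $k+m$ entries of tape $i$ the *block*. Apart from the block and internal randomness, $Y$ depends only on $u$ further entries of each tape, which we call the *outer entries*.

The modified block minus $\bar X+\xi$ is a standard Gaussian vector. So the centered block has the same law in both runs.

In the original run, the block mean is $\mathcal N(\theta_i,1/(k+m))$ and is independent of the centered block. In the modified run, it equals $\bar X+\beta$. Here $\bar X\sim\mathcal N(\theta_i,1/k)$ is independent of the centered block, and $\beta$ is a linear function of the centered block with variance $v=1/k-1/(k+m)$.

The modified block is therefore distributed as the original block shifted by $\zeta=\beta+\beta'$, where $\beta'\sim\mathcal N(0,v)$ is independent. Note that $\zeta\sim\mathcal N(0,2v)$ and $2v\le8m/T^2$.

By translation invariance, we may instead subtract $\zeta$ from the $Ku$ outer entries. Given the block and $\zeta$, this has likelihood ratio $\exp(-\zeta Z-Ku\zeta^2/2)$, where $Z$ is the sum of the deviations of the outer entries from their original means. Under either law, with probability at least $1-\omega$,
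$$|\zeta|\le\rho^2\sqrt m/T\qquad\text{and}\qquad|Z|\le\rho^2\sqrt u.$$
On this event $|\zeta Z|\le\sqrt2\rho^{-15}$ and $Ku\zeta^2/2\le K\rho^{-34}$. The ratio thus lies between $1/(1+\varepsilon)$ and $1+\varepsilon$, which proves (1).

**Step 2: close arms are almost equally likely to be chosen.** Let $\tilde w_i(t)$ be the probability of $E_i(k+t)$ when tape $i$ is modified. For $\delta=\theta_i-\theta_j$ and $0\le t\le m$, we claim that
$$\tilde w_j(t)\ge(1-C|\delta|s)\,\tilde w_i(t)-\omega.\tag{2}$$
We may assume $|\delta|s\le1$. By symmetry, $\tilde w_j(t)$ equals the value of $\tilde w_i(t)$ in the environment obtained by swapping $i$ and $j$ and adding $\delta$ to all means. This leaves the mean of arm $i$ unchanged and moves the others by at most $2|\delta|$.

The event depends on only the first $n$ entries of the other tapes. Since $s^2/n\ge\rho^4$, their noise sums are all at most $s$ in absolute value, with probability at least $1-\omega$. The likelihood ratio is then at least $\exp(-2K|\delta|s-2Kn\delta^2)\ge1-4K|\delta|s$. This proves (2). The same argument applies to $w_i(k_r)$ for every $r\le J$.

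**Step 3: the gain from the duel.** Put
$$A_r=\sum_iw_i(k_r)\varphi(d_i),\qquad V_r=\sum_iw_i(k_r).$$
Consider a pair with $\delta=\theta_i-\theta_j>0$. Compared with executing the requests, its duels change the regret by $1/(K-1)$ times
$$\delta\sum_t\big[\tilde w_i(t)q_t-\tilde w_j(t)(1-q_t)\big]=\delta\sum_t\big(\tilde w_i(t)-\tilde w_j(t)\big)q_t-\delta\sum_t\tilde w_j(t)(1-2q_t).$$
By (2) and Lemma 11(c), the first sum on the right is at most
$$C\min\{1,\delta s\}\frac{\log(e+m\delta^2)}\delta\,w_i(k_r)+O(e_0)\le Cs(\log\rho)\,w_i(k_r)+O(e_0).$$
The second sum is at least $\tilde w_j(m)\varphi(\delta)$. By (1), this is at least $\frac12w_j(k_{r+1})\varphi(\delta)-O(e_0)$. We retain this gain only for pairs in which $i$ is a fixed optimal arm.

Now apply (1) to the regret of the requests made after $E_i(k_r)$ occurs. The factor $1+\varepsilon$ cancels against the probability $1/(1+\varepsilon)$ of that branch. The other branch costs at most $ud_i$. Hence
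$$(1+\varepsilon)\big(R_T(\pi_r,\theta)-R_T(\pi,\theta)\big)\le-\frac{A_{r+1}}{2K}+Cs(\log\rho)V_r+\varepsilon u\sum_iw_i(k_r)d_i+O(e_0).$$
Our parameters satisfy $s\le C\varphi(x_0)/\rho$, and $\varepsilon ud\le(C/\rho)(\varphi(d)+\varphi(x_0))$ for all $d\ge0$. So the right side is at most
$$-\frac{A_{r+1}}{2K}+\frac{C\log\rho}\rho\big(A_r+\varphi(x_0)V_r\big)+O(e_0).\tag{3}$$
Since $\varphi(d)\le md\le k_0d$, we also have
$$A_r\le A_0\le R_T(\pi,\theta)\le C\rho\sqrt T.\tag{4}$$

**Step 4: settling early is not too rare.** Let $\Delta=\rho^{38}/\sqrt T\le D$, and fix an optimal arm $i^*$. Obtain $\theta'\in\Theta$ by lowering each other arm to gap $\max\{d_i,\Delta\}$. The hypothesis gives
$$\mathbb E_{\theta'}[T-N_{i^*}]\le C\rho\log\rho/\Delta^2\le n/2.$$
Thus $E_{i^*}(k_J)=\{N_{i^*}\ge T-n\}$ has probability at least $1/2$ under $\theta'$. Moreover,
$$\mathrm{KL}(\Pr\nolimits_{\theta'}\|\Pr\nolimits_\theta)\le\tfrac12\Delta^2\,\mathbb E_{\theta'}[T-N_{i^*}]\le C\rho\log\rho.$$
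As in [3], data processing bounds this divergence below by $\frac12\log\frac1{4V_J}$. Therefore
$$V_J\ge\rho^{-C\rho}.\tag{5}$$

**Step 5: combining the modifications.** Let $\pi'$ run $\pi_r$ with probability $2^{r-J}$ for $0\le r<J$, and run $\pi$ with the remaining probability.

Suppose that some arm $l$ has $d_l\in[x_0,x_1]$. By Step 2, every arm with $d_i<x_0$ has $w_i(k_r)\le2w_l(k_r)+2\omega$. Hence $\varphi(x_0)V_r\le CA_r+O(e_0)$, and (3) is at most $(A_r-2A_{r+1})/(4K)+O(e_0)$. The weighted sum telescopes. Using (4) and (5),
$$(1+\varepsilon)\big(R_T(\pi',\theta)-R_T(\pi,\theta)\big)\le\frac{2^{-J}A_0-A_J}{4K}+O(e_0)\le-c\varphi(x_0)V_J+O(\rho e_0)\le-\sqrt T\rho^{-C\rho}.$$

If no gap lies in $[x_0,x_1]$, the hypothesis gives $R_T(\pi,\theta)\le C\sqrt T\log\rho/\rho$. Then (3), (4) and Lemma 12 give $R_T(\pi',\theta)\le R_T^*/2$.

Together, the two cases show that
$$R_T^*(K,D')\le\sup_{\theta\in\Theta}R_T(\pi,\theta)-\sqrt T\rho^{-C\rho}.$$
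If $D'<D$, Lemma 13 replaces the left side by $R_T^*$ at a cost of $C\sqrt T2^{-\rho^2/3}$, which is less than half the last term. The theorem follows from $R_T^*\le C\sqrt T$. ∎

### A.3 Proof of Theorem 3

Let $K=2$, let $\delta=\theta_1-\theta_2$, and let $\pi$ be symmetric. We call a quantity *negligible* if it is $O(T^C\exp(-T^{0.03}))$.

**A Brownian representation.** Put $I(n_1,n_2)=n_1n_2/(n_1+n_2)$, which is nondecreasing in both counts. A symmetric algorithm sees the rewards only through the innovations $X_{t+1}-\bar X_t$, where $\bar X_t$ is the average of all the first $t$ rewards. The corresponding innovations of the noise are independent $\mathcal N(0,1+1/t)$ variables.

Given the earlier innovations and the counts $(n_1,n_2)$, the next innovation therefore has mean $n_2\delta/t$ if arm 1 is played, and $-n_1\delta/t$ otherwise. Multiplying it by $n_2/(t+1)$ or $-n_1/(t+1)$, respectively, gives an $\mathcal N(\delta\iota,\iota)$ variable, where $\iota$ is the increase of $I$. If $\iota=0$, the law of the innovation does not involve $\delta$.

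Let $W$ be a Brownian motion with drift $\delta$. The computation has two consequences. By interpolating with Brownian bridges, a learner with counts $(n_1,n_2)$ observes $W$ on $[0,I(n_1,n_2)]$. Conversely, a run of $\pi$ can be generated from $W$ and independent randomness, reading $W$ only up to that run's current value of $I$. Below, $N_1$ and $N_2$ are the final counts of this simulated run.

**The modification.** Set
$$s=T^{1/20},\qquad x=\frac{0.3\log T}s,\qquad n=\lceil T^{0.14}\rceil,\qquad x_0=\frac g{2\sqrt T}.$$
The algorithm $\pi'$ begins by following $\pi$, and uses these rules.

- *Follow.* Simulate $\pi$. Whenever a simulated count is about to exceed the real count, first play that arm.
- *Look ahead.* This is triggered if arm 1 reaches $n^2$ real plays while arm 2 has $j<n$. Repeat the following, with $W(-1)=0$. If $j=n$ or $W(j-1)>s$, resume following from where it was interrupted. Otherwise, play arm 2 and determine whether $N_2=j$. If so, restart. If not, increase $j$ by one. The same rule applies with the arms exchanged and $-W$ in place of $W$.
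- *Restart.* Abandon $\pi$, play each arm $n$ times, and run a duel of length $T$.
- *Test.* The first time both real counts are at least $n$ while following, check whether $|W(n/2)|\ge xn/4$. If so, play the arm favored by its sign until the end.

Looking ahead is possible because $I(n^2,j)>j-1$ for $j\le n$. Thus $W(j-1)$ is known before the extra play, and $W$ is known on $[0,j]$ after it. As long as $\pi$ has played arm 2 at most $j$ times, it reads $W$ only on $[0,j]$. It can therefore be simulated until it requests play number $j+1$ of arm 2 or reaches the horizon.

Before a restart or a commitment, the real counts never exceed $(N_1,N_2)$, except for the play that triggers a restart. If neither occurs, the final real counts equal $(N_1,N_2)$.

Let $F$ be the event that a restart occurs with arm 1 as the arm having $n^2$ plays.

**Lemma 14.** *Let $0<\delta\le D$.*

(a) *If $x_0\le\delta\le x$, then $R_T(\pi',\delta)\le R_T(\pi,\delta)-c\sqrt T\Pr_{-\delta}(F)$, up to a negligible term.*

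(b) *If $\delta\ge x$, then $R_T(\pi',\delta)\le CT^{0.4}$.*

(c) *If $\delta\le x$, then $\pi'$ plays each arm at least $2T^{0.06}$ times, except with negligible probability.*

*Proof.* (a) The test commits to the worse arm with probability at most $e^{-x^2n/16}$, which is negligible. Committing to the better arm cannot increase the regret. So only restarts matter.

Put $p=\Pr_\delta(F)$ and $q=\Pr_{-\delta}(F)$. By symmetry, $q$ is also the probability under $\delta$ of a restart with the arms exchanged. On that event, $\pi$ plays the worse arm at least $T-n$ times. Let $r$ be $2n^2\delta$ plus the expected regret of the duel. Up to a negligible term,
$$R_T(\pi',\delta)-R_T(\pi,\delta)\le(p+q)r-q(T-n)\delta.\tag{6}$$

The event $F\cap\{N_2=j\}$ depends on $W$ only through $[0,j]$, and on it $W(j-1)\le s$. Hence $W(j)\le1.1s$ on it, except with negligible probability. The likelihood ratio of drift $-\delta$ to drift $\delta$ on $[0,j]$ is $e^{-2\delta W(j)}$. Therefore $p\le e^{2.2\delta s}q$, up to a negligible term.

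If $x_0\le\delta\le T^{-1/10}$, then $e^{2.2\delta s}=1+o(1)$, and the second inequality of Lemma 11(c) gives $r\le(1/2-c)T\delta$. If $T^{-1/10}\le\delta\le x$, then $e^{2.2\delta s}\le T^{0.66}$, and the first inequality gives $r\le T^{0.3}\delta$. In both cases (6) is at most $-cqT\delta\le-c'q\sqrt T$, up to a negligible term.

(b) If the test is reached, it commits to arm 1, except on an event of negligible probability. Before a test or restart, arm 2 is played at most $n^2$ times unless $W$ drops below $-s$. That has probability at most $e^{-2\delta s}\le T^{-0.6}$. The regret is thus at most $2n^2D+C\log T/x+DT^{0.4}$, plus a negligible term.

(c) A test or restart ensures $n$ plays of each arm. An arm can therefore end with fewer than $2T^{0.06}$ plays only if $|W|$ exceeds $s$ before time $2T^{0.06}$. The drift contributes at most $s/2$ by then, so this has probability at most $2\exp(-T^{0.04}/16)$. ∎

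We now prove the theorem. Suppose that for some $\gamma\in(0,1)$ and infinitely many $T$, we have $R_T(\pi,\Delta)<2(1-\gamma)\ell/\Delta$. By Lemma 10, we may assume that $\pi$ is symmetric, satisfies this inequality, and has excess at most $2\sqrt Te^{-\ell}$.

For $\delta\le x_0$, every algorithm has regret at most $R_T^*/2$. By Lemma 14(b), the same holds for $\pi'$ when $\delta\ge x$. But the worst-case regret of $\pi'$ is at least $R_T^*$. So Lemma 14(a) gives, up to a negligible term,
$$\eta_T(\pi)\ge c\sqrt T\inf_{|\delta|\le x}\Pr\nolimits_\delta(F).\tag{7}$$

Let $j_1=\lceil2(1-\gamma/2)\ell/\Delta^2\rceil$ and
$$E=\{N_2\le j_1\}\cap\Big\{\sup_{t\le j_1}|W(t)-\Delta t|\le j_1^{2/3}\Big\}.$$
Markov's inequality gives $\Pr_\Delta(E)\ge\gamma/2-o(1)$. Since $j_1=O(T^{1/40})$, on $E$ we have $N_2<n$ and $W\le s$ on $[0,j_1]$. Hence $E\subset F$.

The event $E$ depends on $W$ only through $[0,j_1]$. On $E$, uniformly in $|\delta|\le x$, the likelihood ratio of drift $\delta$ to drift $\Delta$ is
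$$\exp\Big(-\tfrac12(\Delta-\delta)^2j_1+O(j_1^{2/3})\Big)=\exp\big(-(1-\gamma/2+o(1))\ell\big).$$
By (7), $\eta_T(\pi)\ge\sqrt T\exp(-(1-\gamma/2+o(1))\ell)$. This contradicts $\eta_T(\pi)\le2\sqrt Te^{-\ell}$. ∎

## Appendix B: Proofs for Section 4.1

### B.1 Proof of Lemma 5

Let $\beta=C_2a\sqrt{\log T}$ for a large constant $C_2$. Draw $M\in\{0,\dots,T\}$ with
$$\Pr(M\ge k)=\frac\beta{\sqrt{Tk}},\qquad1\le k\le T.$$
Perform up to $M$ sweeps over all arms, and put $w_k=\sqrt{8\log T/k}$. If after sweep $k$ one sample mean trails another by more than $2w_k$, discard the trailing arm and stop sweeping. Then run an algorithm with excess at most $a/\sqrt T$ for the remaining arms, using fresh samples.

Except with probability $2KT^{-3}$, every mean of $k\le T$ samples is within $w_k$ of its expectation. A failure matters only when $M\ge1$, so it contributes $O(\beta/T)$ to the regret.

Let $d=d_{\max}(\theta)>0$; the case $d=0$ is trivial. If no failure occurs, no optimal arm is discarded. Also, for some integer $k_d\le C\log T/d^2$, an arm is discarded by sweep $k_d$ whenever $M\ge k_d$. The sweeps therefore cost at most
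$$Kd\,\mathbb E\min\{M,k_d\}\le2Kd\beta\sqrt{k_d/T}\le C\beta\sqrt{\log T/T}.$$
If $k_d\le T$, then by Lemma 12 discarding saves at least
$$\tfrac12g\sqrt T\Pr(M\ge k_d)\ge c\beta d/\sqrt{\log T}\ge ad.$$
If $k_d>T$, then $ad\le Ca\sqrt{\log T/T}$, and this is absorbed in the error term. ∎

### B.2 Proof of Theorem 6

Let $G$ be the event that, for every arm and every $k\le n_0$, the mean of the first $k$ rewards is within $z/\sqrt k$ of its expectation. Then $\Pr(G^c)\le2Kn_0e^{-z^2/2}$.

**Lemma 15.** *Let $n_0\ge2K$. On $G$, $\mathrm{Screen}(n_0,z)$ keeps every optimal arm. Its number $n_i$ of plays of a suboptimal arm satisfies*
$$n_i\le1+\frac{(2z+1)^2}{d_i^2}\ \text{ on }G,\qquad \mathbb E[n_i\mathbb 1_G]\le1+\frac{(z+1)^2+1}{d_i^2}.$$

*Proof.* On $G$, the index of arm $i$ after $k$ plays lies between $\theta_i+1/\sqrt k$ and $\theta_i+(2z+1)/\sqrt k$. The most played arm has at least $n_0/K-1$ samples when it is last selected. Comparing its index at that time with that of an optimal arm proves the first claim.

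A suboptimal arm is selected only if its index is at least $\max_j\theta_j$. This gives the bound on $G$. With $\xi$ standard normal, it also gives
$$\mathbb E[n_i\mathbb 1_G]\le1+\sum_{k\ge1}\Pr(\xi+z+1\ge d_i\sqrt k)\le1+\frac{\mathbb E(\xi+z+1)^2}{d_i^2}.\qquad∎$$

In Algorithm 1, screening costs at most $n_0d_{\max}$. Since $\Pr(G^c)\le1/T$, losing the optimal arms costs at most $d_{\max}$ in expectation. Relative to the best kept arm, the second stage costs at most
$$R_T^*-(n_0+1)d_{\max}+Cn_0\log T/\sqrt T.$$
This follows from Lemma 5 if all arms are kept, and from Lemma 12 otherwise. Adding the three terms proves the worst-case bound.

For fixed $\theta$, the threshold for being kept is of order $\log^2T$. On $G$, suboptimal arms are played $O(\log T)$ times, so only optimal arms are kept. By Lemma 15,
$$R_T(\pi,\theta)\le D+\sum_{i:\,d_i>0}\Big(d_i+\frac{(z+1)^2+1}{d_i}\Big).$$
Finally, $z^2=(2+o(1))\log T$. ∎

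### B.3 Proof of Theorem 7

Put
$$a=\frac{Te^{-\ell}}{\log^2T},\qquad n_0=\lceil\ell^{2.4}\rceil\le2T^{0.06},\qquad z^2=2\log\frac{4n_0T}a.$$
Then $z^2=(2+o(1))\ell$ and $\Pr(G^c)\le a/T$. Symmetrize $\pi^a$ with negligible loss, and apply the modification of Section A.3 to obtain $\pi'$.

Run $\mathrm{Screen}(n_0,z)$. If only one arm is kept, play it until the end. Otherwise run $\pi'$ from the beginning of the same tapes, making a real play only when it needs a new entry.

Take $\delta>0$ without loss of generality. Let $N'$ be the number of plays of the worse arm that $\pi'$ alone makes on these tapes. On $G$, the combined algorithm plays that arm at most $\max\{n_0,N'\}$ times. Its regret is therefore at most
$$R_T(\pi',\delta)+n_0\delta\Pr(N'<n_0)+a\delta.$$
For $x_0\le\delta\le x$, Lemmas 5 and 14(a,c) bound this by $R_T^*+Ca\log T/\sqrt T$ plus a negligible term. That is at most $R_T^*+\sqrt Te^{-\ell}$. For $\delta\ge x$, it is $o(\sqrt T)$ by Lemma 14(b). For $\delta\le x_0$, the regret is at most $Tx_0\le R_T^*/2$.

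For a fixed gap $\Delta$, the threshold for being kept is of order $\ell^{1.4}$. By Lemma 15, the worse arm is dropped on $G$. The regret is then at most
$$\Delta+\frac{(z+1)^2+1}\Delta+a\Delta=(2+o(1))\frac\ell\Delta.\qquad∎$$

## Appendix C: Proofs for Section 4.2

### C.1 Proof of Theorem 9

Each test uses fresh observations. Given its design, the probability that it selects a suboptimal action is at most $K/T$, by comparing each such action with an optimal one. Steps 1–3 last $O(KL^2)$ rounds. Hence the worst-case regret is at most $R_T^*+CL^2$.

Now fix $\theta$ with a unique optimal action, and let constants depend on $\theta$ and $\Sigma$. Step 1 costs $o(L)$. With probability $1-O(e^{-cL^{1/4}})$, we have $\|\tilde\theta-\theta\|_\infty\le L^{-1/8}$. On this event the two vectors have the same optimal action, and $d_j(\tilde\theta)=(1+O(L^{-1/8}))d_j(\theta)$.

Any fixed $v$ feasible for $\theta$ then becomes feasible for $\tilde\theta$ after multiplication by $1+O(L^{-1/8})$. For large $T$, the resulting vector lies in $[1/L,L]^K$. Step 2 therefore costs at most $(c^*(\theta)+o(1))L$ on this event. Off the event, its expected cost is $o(1)$.

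On the same event, each standardized difference between the optimal action and another action in Step 2 has mean at least
$$\sqrt{2L}\,(1+L^{-1/16})^{1/2}\big(1-O(L^{-1/8})\big)\ge\sqrt{2L}+L^{1/3}.$$
So Step 3 is reached with probability $o(L^{-2})$. Its standardized differences have means at least $cL$, so Step 4 is reached with probability $O(e^{-cL^2})=o(1/T)$. These two steps and incorrect selections contribute $O(1)$ in total. Thus $R_T(\pi,\theta)\le(c^*(\theta)+o(1))\log T$. ∎
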